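# Hierarchical Asynchronous Federated Learning with Data-Dependent Delays: One Optimal Method for Every Staleness Law and Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

In hierarchical federated learning, regional centers report to a global server at different times, and the duration of a job may depend on the data it processes. The convergence theorem for HGA-FL (Xie, Xiong and Luo, 2024) needs bounded delays, bounded variance and bounded heterogeneity, and heterogeneity multiplies its leading term. We change the aggregation rule and prove a stronger theorem under weaker assumptions. Arrivals may depend arbitrarily on all samples drawn so far, the noise needs only a moment of order $p\in(1,2]$, and heterogeneity may be unbounded. For every bound on the staleness histogram in increasing convex order, we give the number of global rounds needed to reach an $\epsilon$-stationary point. One method attains it without knowing the delays, the noise or the heterogeneity. When heterogeneity is at least a constant multiple of $\epsilon$, a lower bound for randomized algorithms matches every term, up to a constant depending only on $p$.

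**Keywords:** Asynchronous Federated Learning, Hierarchical Framework, Data-Dependent Delays, Minimax Complexity

## 1. Introduction

Federated learning (FL) across regions has three tiers: clients, regional sub-centers and a global center. Waiting for every region is slow, so the top tier is often made asynchronous with a buffer (Nguyen et al., 2022) and a cache of old updates (Y. Wang et al., 2023). HGA-FL (Xie et al., 2024) combines these devices with FedDyn (Acar et al., 2021) inside each sub-center. Its main theorem and corollary state an $\mathcal O(T^{-1/2})$ nonconvex rate after $T$ global rounds. The leading terms grow with the heterogeneity $\sigma_g^2$, the number $M$ of sub-centers and the number $R$ of inner rounds. The lower-order terms are quadratic in the maximum delays.

Sharper guarantees are known in related settings. MTGC (Fang et al., 2024) removes heterogeneity from the rate of synchronous hierarchical FL. DuDe-ASGD (X. Wang et al., 2024) does so asynchronously, with the maximum delay in its leading term. For fixed computation times, Malenia SGD (Tyurin and Richtárik, 2023), Ringleader ASGD (Maranjyan and Richtárik, 2025) and Rescaled ASGD (Mahran et al., 2026) pay the average time in the noise term and the largest time in the optimization term. These analyses treat arrivals as independent of the samples. When all workers share one objective, Dahan et al. (2026) allow data-dependent delays under bounded stochastic gradients, and Wu and Luo (2026) treat heavy-tailed noise.

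These difficulties interact. A rare, large gradient may be exactly the one that arrives late, and under heterogeneity no other region can stand in for it. We resolve this interaction with Hierarchical Gap-Weighted FL (HGW-FL). Our contributions are the following.

- We give an aggregation rule that weights each report by the gap *before* its job started, and averages a stale cache over a period proportional to its age.
- We prove its convergence for every staleness law, every noise exponent $p\in(1,2]$ and every level of heterogeneity. The leading term has linear speedup in sub-centers, clients and inner rounds. Heterogeneity enters only through an additive start-up cost.
- We prove a matching lower bound. It identifies the cost of data-dependent delays as the root of a scalar equation that couples the noise tail to the staleness tail.

Several ingredients come from earlier work. Gap weights appear as "innovation echoing" in Xiang et al. (2024), and Mahran et al. (2026) scale steps by computation times. Glynn and Heidelberger (1991) studied the bias caused by output-dependent run times. Hübler et al. (2025) analyzed normalized minibatch steps under heavy tails. Our hard function adapts the chain of Carmon et al. (2020) and the gated Bernoulli oracle and random rotation of Arjevani et al. (2023). It also uses the heavy-tailed scaling of Zhang et al. (2020) and the odd–even splitting of Arjevani and Shamir (2015).

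## 2. Framework and System Model

We keep the three-tier architecture of HGA-FL. At round $0$, every sub-center receives $w^0$ and starts a *job*; we write $H_0=[M]$. At round $t=1,\dots,T$, the sub-centers in a set $H_t\subseteq[M]$ deliver their results, receive the model $w^t$ and start new jobs.

A buffer of size $K$ means $|H_t|=K$. Our upper bound allows any sets, including empty ones, so $t$ may also count clock ticks.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $M$, $N_j$, $N$ | Number of sub-centers, number of clients of sub-center $j$, and $\min_jN_j$ |
| $R$, $T$ | Inner rounds per job, and global rounds |
| $\Gamma_j^t$ | Staleness $t-\max\{s<t:j\in H_s\}$, defined for every $j$ |
| $\zeta_j^t$ | $t$ minus the start round of the last job $j$ has delivered by round $t$ (equal to $t$ if there is none) |
| $p$, $q$ | Noise exponent, and $q=p/(p-1)$ |
| $\Delta$ | Upper bound on $F(w^0)-\inf F$ |

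### 2.1. Model Aggregation Objective

Client $i$ of sub-center $j$ has loss $F_{j,i}(w)=\mathbb E_{z\sim D_{j,i}}f_{j,i}(w;z)$ on $\mathbb R^d$. We seek a stationary point of
$$F=\frac1M\sum_{j=1}^MF_j,\qquad F_j=\frac1{N_j}\sum_{i=1}^{N_j}F_{j,i}.$$

### 2.2. Sub-center Local Method

A job has $R$ inner rounds, and each client has one fresh sample per inner round. In HGW-FL, the job that $j$ starts at round $t$ reports the average $g_j^t$ of its $N_jR$ sample gradients at $w^t$. We write
$$g_j^t=\nabla F_j(w^t)+\xi_j^t .$$
Theorem 2 shows that more elaborate local work on the same samples does not improve the worst case.

### 2.3. Global Aggregation

**Bias of the usual rules.** Suppose each $\xi_j^t$ equals $\pm\sigma$ with equal probability. Let a job last two rounds if the preceding report of its sub-center had noise $+\sigma$, and one round otherwise. A cache holding the latest report then has long-run average error $\sigma/3$. The mean of the reports delivered by round $2$ has bias $\sigma/4$. Averaging over more sub-centers reduces neither error.

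**Gap weights.** Fix an integer $W$ and let $S=\lfloor T/(2W)\rfloor$. Define windows $I_m=\{(m-1)W+1,\dots,mW\}$ for $1\le m\le2S$. For $t\ge1$ and $j\in H_t$, set
$$a_{j,m}^t=\frac{|I_m\cap(t-\Gamma_j^t,\,t]|}{W},\qquad G_{j,m}=\sum_ta_{j,m}^t\,g_j^t .\tag{1}$$
All other weights are zero. The weight of a job is thus fixed before its samples are drawn.

We always have $\sum_ta_{j,m}^t\le1$. If $mW\le t-\zeta_j^t$, these weights sum to one and the server can compute $G_{j,m}$ at round $t$.

**Age-dependent cache.** At the end of window $k\ge3$, define
$$m_j^k=\min\Big\{k-2,\Big\lfloor\frac{kW-\zeta_j^{kW}}W\Big\rfloor\Big\},\qquad h_j^k=k-2-m_j^k,\qquad h^k=\frac1M\sum_jh_j^k .$$
We call $h_j^k$ the *lag* of $j$. Let $b$ be the largest power of two not exceeding $h_j^k+1$, and let $n=\lfloor m_j^k/b\rfloor$. If $n\ge1$, put
$$c_j^k=\frac1b\sum_{m=(n-1)b+1}^{nb}G_{j,m}.\tag{2}$$
If $n=0$, put $c_j^k=0$ and call $j$ *omitted*. The blocks are dyadic, so the caches need $\mathcal O(\log S)$ vectors per sub-center.

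Let $\mathcal K=\{S+1,\dots,2S\}$, and let $\operatorname{avg}$ denote the mean over $k\in\mathcal K$.

**Algorithm 1: HGW-FL**

**Input:** $w^0$, $T$, $W$, $L$, $\Delta$.

1. Set $\eta=\sqrt{\Delta/(LS)}$ and $x_1=\dots=x_{S+1}=w^0$.
2. In each round $t\in I_k$, add the arriving reports to (1) and send $w^t=x_k$ to the sub-centers in $H_t$.
3. At the end of each window $k\in\mathcal K$, compute $c^k=\frac1M\sum_jc_j^k$. Set $x_{k+1}=x_k-\eta c^k/\|c^k\|$, with no move if $c^k=0$. The model stays fixed after window $2S$.
4. Return $\hat w=x_{\hat k}$, where $\hat k$ is uniform on
$$\mathcal K'=\{k\in\mathcal K:\ h^k\le4\operatorname{avg}h^k,\ \ \|c^k\|\le4\operatorname{avg}\|c^k\|\}.$$

## 3. Convergence Analysis

### 3.1. Assumptions and Related Properties

**Assumption 1** *(Fresh samples).* There is a filtration $(\mathcal F_t)$ such that $H_0,\dots,H_t$ and the samples of all jobs started before round $t$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the samples of the jobs started at round $t$ are independent draws from their distributions $D_{j,i}$.

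Arrivals may therefore be chosen by an adversary who sees all samples of all running jobs. Only the samples of future jobs are hidden.

**Assumption 2** *(Staleness law).* Let $X\ge0$ be a random variable with finite mean $\bar\Gamma\ge1$, and let $\phi(u)=\mathbb E(X-u)_+$. On an event $\mathcal G$,
$$\frac1{MT}\sum_{j=1}^M\sum_{t=1}^T(\Gamma_j^t-u)_+\le\phi(u)\qquad\text{for all }u\ge0.\tag{3}$$

Condition (3) says that $X$ dominates the staleness histogram in increasing convex order. It does not restrict which sub-centers are slow, or when.

For example, suppose staleness has mean at most $\bar\Gamma$ and maximum at most $\Gamma$, where $\Gamma\ge\bar\Gamma$. The left side of (3) is convex in $u$, so (3) holds with
$$\phi(u)=\bar\Gamma(1-u/\Gamma)_+ .\tag{4}$$
The two delay assumptions of Xie et al. (2024) give this case with $\Gamma=\max\{\Gamma_{\max},\zeta_{\max}\}$.

**Assumption 3** *(Smoothness).* Each $\nabla F_{j,i}$ is $L$-Lipschitz, and $F(w^0)-\inf F\le\Delta$.

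**Assumption 4** *(Noise moment).* Sample gradients are unbiased, and for some $p\in(1,2]$,
$$\mathbb E\|\nabla f_{j,i}(w;z)-\nabla F_{j,i}(w)\|^p\le\sigma_s^p\qquad\text{for all }w,j,i .$$
We write $\sigma=\sigma_s/(NR)^{1/q}$.

**Assumption 5** *(Global diversity).* For all $w$, $\frac1M\sum_j\|\nabla F_j(w)-\nabla F(w)\|^2\le\sigma_g^2$. The value $\sigma_g=\infty$ is allowed, with the convention $\infty\cdot0=0$.

No bound on diversity within a sub-center is needed.

### 3.2. Main Theorems and Analysis

**Theorem 1.** *Let Assumptions 1–5 hold and let $\bar\Gamma\le W\le T/1024$. Put $\theta=\frac1M\lfloor512M\phi(T/16)/T\rfloor$ and $C=4000$. Then Algorithm 1 satisfies*
$$\Big(\mathbb E\big[\|\nabla F(\hat w)\|^p\mathbf 1_{\mathcal G}\big]\Big)^{1/p}\le C\left[\sqrt{\frac{L\Delta W}T}+\sigma\Big(\frac{\bar\Gamma}{MW}\Big)^{1/q}+q\sigma\Big(\frac{\bar\Gamma\phi(W/8)}{W^2}\Big)^{1/q}+\sigma_g\sqrt\theta\right].\tag{5}$$

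For a target accuracy $\epsilon$, define
$$B=\frac{(\sigma_s/\epsilon)^q}{NR},\qquad n_g=\min\Big\{M,\frac{\sigma_g^2}{\epsilon^2}\Big\}.$$
Let $\Gamma_s,\Gamma_g\ge0$ solve
$$\Gamma_s^2=B\,\bar\Gamma\,\phi(\Gamma_s),\qquad\Gamma_g=n_g\,\phi(\Gamma_g).\tag{6}$$
Both roots exist and are unique, because $\phi$ is continuous, nonnegative and nonincreasing. Set
$$\boxed{\ \mathcal T=\frac{L\Delta}{\epsilon^2}\Big(\bar\Gamma+\frac{B\bar\Gamma}M+\Gamma_s\Big)+\Gamma_g\ }\tag{7}$$

**Corollary 1.** *Let Assumptions 1–5 hold, let $\epsilon^2\le L\Delta$, and choose $W=\lfloor\epsilon^2T/(16C^2L\Delta)\rfloor$. There is a constant $C_p$, depending only on $p$, such that $T\ge C_p\mathcal T$ implies*
$$\mathbb E\big[\|\nabla F(\hat w)\|^p\mathbf 1_{\mathcal G}\big]\le\epsilon^p .$$

This choice of $W$ does not use $\phi$, $p$, $\sigma_s$ or $\sigma_g$. The same algorithm satisfies the guarantee for all of them at once.

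For the lower bound, an *algorithm* is any randomized procedure that follows the protocol of Section 2. A job may query values and gradients of its own sample losses at up to $n_{\rm ev}$ adaptively chosen points, where $n_{\rm ev}$ is any finite number. Memory, computation and message sizes are unlimited. This covers iterative proximal solvers applied to a job's sample losses.

**Theorem 2.** *There are an absolute constant $C_0$ and a constant $c_p>0$, depending only on $p$, with the following property. Let*
$$M\ge4,\quad 1\le K\le M/2,\quad N_j=N,\quad\bar\Gamma\ge4M/K,\quad\sigma_g\ge C_0\epsilon,\quad L\Delta\ge C_0\epsilon^2,$$
*and let $T\le c_p\mathcal T$. In sufficiently high dimension, for every algorithm there are losses and an arrival rule such that Assumptions 1–5 hold, (3) holds surely, $|H_t|=K$ for all $t\ge1$, and*
$$\mathbb E\|\nabla F(\hat w)\|\ge\tfrac32\epsilon .$$

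In this range, (7) is therefore the minimax number of global rounds over the schedules obeying (3). The condition on $\bar\Gamma$ is mild, since a buffer of size $K$ already forces a long-run mean staleness of at least $M/(2K)$.

The next statement isolates the source of the term $\Gamma_s$.

**Proposition 1.** *If the sets $H_t$ are fixed in advance, the third term of (5) can be deleted. Corollary 1 then holds with $\Gamma_s$ removed from (7).*

All proofs are in the Supplementary Material.

**Remark.** For $p=2$, suppose (3) holds surely with the bound (4), and let $T$ be at least a constant multiple of $\Gamma$. Solving Corollary 1 for $\epsilon$ gives
$$\mathbb E\|\nabla F(\hat w)\|^2=\mathcal O\left(\sqrt{\frac{L\Delta\sigma_s^2\bar\Gamma}{MNRT}}+\frac{L\Delta\bar\Gamma}T+\min\left\{\frac{L\Delta\Gamma}T,\Big(\frac{L\Delta\sigma_s\bar\Gamma}{\sqrt{NR}\,T}\Big)^{2/3}\right\}\right).\tag{8}$$
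If the right side exceeds $L\Delta$, returning $w^0$ suffices, since $\|\nabla F(w^0)\|^2\le2L\Delta$.

## 4. Examples and Comparison

**Effect of the staleness tail.** Table 2 solves (6) for $B,n_g\ge1$, up to constant factors. In the last row these factors depend on $a>1$.

**Table 2: The two roots for common staleness laws.**

| Law | $\phi(u)/\bar\Gamma$ | $\Gamma_s$ | $\Gamma_g$ |
|---|---|---|---|
| Maximum $\Gamma$ | $(1-u/\Gamma)_+$ | $\min\{\Gamma,\bar\Gamma\sqrt B\}$ | $\min\{\Gamma,\bar\Gamma n_g\}$ |
| Exponential | $e^{-u/\bar\Gamma}$ | $\bar\Gamma\log(1+B)$ | $\bar\Gamma\log(1+n_g)$ |
| Power tail of index $a$ | $\big(1+\frac u{(a-1)\bar\Gamma}\big)^{1-a}$ | $\bar\Gamma B^{1/(a+1)}$ | $\bar\Gamma n_g^{1/a}$ |

**Effect of data dependence.** We always have
$$\Gamma_s\le\sqrt B\,\bar\Gamma\le\tfrac12\sqrt M\,(\bar\Gamma+B\bar\Gamma/M).$$
Data dependence therefore enlarges the bracket in (7) by a factor of order at most $\sqrt M$. This order is reached when $B=M$ and $\Gamma\ge\sqrt M\,\bar\Gamma$. At $B=M$, the factor is of order $\log M$ for exponential tails and $M^{1/(a+1)}$ for power tails.

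**Comparison with HGA-FL.** The stated rate of Xie et al. (2024) contains the term $\sqrt RL(4M+K)\sigma_g^2/\sqrt{TK}$, and its noise term increases with $M$ and $R$. Bound (8) has no heterogeneity term, and it is at most linear in the maximum delay.

For balanced arrivals, $\bar\Gamma=\mathcal O(M/K)$, the leading term of (8) is $\sqrt{L\Delta\sigma_s^2/(KNRT)}$. For unbalanced arrivals, Theorem 2 shows that no method in our sampling model can remove $\bar\Gamma$ from this term. If clients have exact access to $F_{j,i}$, as an exact proximal step presupposes, then $\sigma_s=0$ and (8) becomes $\mathcal O(L\Delta\bar\Gamma/T)$.

**Comparison with fixed computation times.** Let $p=2$, and let sub-center $j$ need $\tau_j$ ticks per job. Malenia SGD and Ringleader ASGD guarantee time
$$\mathcal O\Big(\frac{L\Delta}{\epsilon^2}\Big(\tau_{\max}+\frac{B\tau_{\rm avg}}M\Big)\Big).$$
Here (4) holds with $\bar\Gamma=\tau_{\rm avg}$ and $\Gamma=\tau_{\max}$, so (7) is never of larger order. It remains valid if jobs finish early in any data-dependent way.

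It is smaller by a factor of order $M$ when one sub-center needs $M$ ticks, the others need one, $B\le1$ and $L\Delta/\epsilon^2\ge M$. This is consistent with the lower bound of Tyurin and Richtárik (2023), which requires smoothness only of the average $F$.

**Comparison under data-dependent delays.** For a common objective with stochastic gradients bounded by $G$, Dahan et al. (2026) obtain the delay term $(GL\Delta M/T)^{2/3}$. They need no staleness condition, which is possible because their data are homogeneous. For $K=N=R=1$ and $\bar\Gamma=\mathcal O(M)$, the corresponding term of (8) has $\sigma_s$ in place of $G$, and it holds under arbitrary heterogeneity. Table 2 shows how it shrinks further for lighter staleness tails.

## 5. Conclusion

Formula (7) gives the round complexity of three-tier asynchronous nonconvex FL with data-dependent delays, for every staleness law and every noise exponent in $(1,2]$. The guarantee concerns the selected iterate of HGW-FL, and we make no claim about the original HGA-FL update. The upper bound holds for all $\sigma_g$ and $K$, while optimality is proved in the range of Theorem 2. Nearly identical sub-centers, with $\sigma_g\ll\epsilon$, may admit faster methods.

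## Supplementary Material

### A. Common Properties

We use two classical inequalities for $1<p\le2$.

**Moment inequality** (von Bahr and Esseen, 1965). Martingale differences $d_1,\dots,d_n$ in $\mathbb R^d$ satisfy
$$\mathbb E\Big\|\sum_id_i\Big\|^p\le2\sum_i\mathbb E\|d_i\|^p.\tag{9}$$
The vector case follows from the scalar case by projecting on an independent standard Gaussian vector and averaging.

**Maximal inequality** (Hardy and Littlewood, 1930). For $y_1,\dots,y_n\ge0$, let $y_m^*=\max_{1\le i\le m}\frac{y_i+\dots+y_m}{m-i+1}$. Then
$$\sum_m(y_m^*)^p\le q^p\sum_my_m^p.\tag{10}$$

### B. Proofs of the Upper Bounds

Put $\beta=\bar\Gamma/W\le1$ and $\bar h=\operatorname{avg}h^k$. Note that $S\ge512$ and $T<2(S+1)W\le4SW$.

**Lemma 1** *(Schedule bounds). On $\mathcal G$:*

*(a) $\sum_{j,m,t}(a_{j,m}^t)^p\le8SM\beta^{p-1}$;*

*(b) $\bar h\le24\phi(W/8)/W\le24\beta$;*

*(c) at each $k\in\mathcal K$, at most $\theta M$ sub-centers are omitted, and $\theta\le1/2$.*

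**Proof.** Fix $j$. Its arrivals cut $(0,T]$ into consecutive intervals of lengths $\ell_1,\ell_2,\dots$, the last of which may belong to an unfinished job. Put $\ell_0=0$. On the $n$-th interval, $\Gamma_j^t$ takes the values $1,\dots,\ell_n$, and
$$\zeta_j^t\le\Gamma_j^t+\ell_{n-1}.\tag{11}$$
Comparing a sum with an integral gives, for $u\ge0$,
$$\sum_n(\ell_n-u)_+^2\le2\sum_t(\Gamma_j^t-u)_+ .\tag{12}$$

(a) For $j\in H_t$ we have $\sum_ma_{j,m}^t\le\Gamma_j^t/W$. By (12) and (3) at $u=0$,
$$\sum_{j,m,t}(a_{j,m}^t)^2\le2MT\bar\Gamma/W^2\le8SM\beta .$$
Also $\sum_{j,m,t}a_{j,m}^t\le2SM$. Hölder's inequality, in the form $\sum a^p\le(\sum a)^{2-p}(\sum a^2)^{p-1}$, proves (a).

(b) By definition, $h_j^k=(\lceil\zeta_j^{kW}/W\rceil-2)_+$. Hence
$$h_j^k\ge1\quad\Longrightarrow\quad\zeta_j^{kW}>(h_j^k+1)W.\tag{13}$$
Since $t-\zeta_j^t$ is nondecreasing, in this case $\zeta_j^t>h_j^kW$ throughout $I_k$. In all cases, therefore,
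$$h_j^k\le\frac2{W^2}\sum_{t\in I_k}(\zeta_j^t-W/2)_+ .$$
By (11),
$$\sum_t(\zeta_j^t-W/2)_+\le\sum_t(\Gamma_j^t-W/4)_++\sum_n\ell_n(\ell_{n-1}-W/4)_+ .$$
By the rearrangement inequality and (12), the last sum is at most
$$\sum_n\ell_n(\ell_n-W/4)_+\le\sum_n(\ell_n-W/8)_+^2\le2\sum_t(\Gamma_j^t-W/8)_+ .$$
Summing over $j$ and using (3) gives $\sum_kh^k\le6T\phi(W/8)/W^2$. Dividing by $S\ge T/(4W)$ proves (b).

(c) If $j$ is omitted at $k$, then $m_j^k<b\le h_j^k+1$, so $h_j^k\ge(k-2)/2\ge(S-1)/2$. By (13), $\zeta_j^{kW}>(S+1)W/2>T/4$. By (11), some $\ell_n$ exceeds $T/8$. Then (12) gives $\sum_t(\Gamma_j^t-T/16)_+\ge T^2/512$. By (3), at most $512M\phi(T/16)/T$ sub-centers have this property. Finally, $\theta\le512\bar\Gamma/T\le1/2$. ∎

Define the window noise $Z_{j,m}=\sum_ta_{j,m}^t\xi_j^t$. The sum includes jobs that are never delivered, so it is unaffected by any selection among running jobs. Let $Z_{j,m}^*$ be the maximal sequence of $(\|Z_{j,m}\|)_m$, as in (10). Put
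$$\bar Z_k=\frac1M\sum_jZ_{j,k-2},\qquad Y_k=\Big(\frac1M\sum_j(Z_{j,k-2}^*)^p\Big)^{1/p},$$
$$\mathcal Z=(\operatorname{avg}\|\bar Z_k\|^p)^{1/p},\qquad\mathcal Y=(\operatorname{avg}Y_k^p)^{1/p}.$$

**Lemma 2** *(Noise bounds).*
$$\mathbb E[\mathcal Z^p\mathbf 1_{\mathcal G}]\le32\sigma^p(\beta/M)^{p-1},\qquad\mathbb E[\mathcal Y^p\mathbf 1_{\mathcal G}]\le32(q\sigma)^p\beta^{p-1}.$$

**Proof.** The model $w^t$ and the weights $a_{j,m}^t$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the noises $\xi_j^t$, $j\in H_t$, are independent and centered. By (9),
$$\mathbb E[\|\xi_j^t\|^p\mid\mathcal F_t]\le2(N_jR)^{1-p}\sigma_s^p\le2\sigma^p .$$

Let $v=8SM\beta^{p-1}$ and
$$\tilde a_{j,m}^t=a_{j,m}^t\,\mathbf 1\Big\{\sum_{s\le t}\sum_{j',m'}(a_{j',m'}^s)^p\le v\Big\}.$$
These weights are $\mathcal F_t$-measurable, and their $p$-th powers always sum to at most $v$. By Lemma 1(a), they equal the original weights on $\mathcal G$. Define $\tilde Z_{j,m}$ with them.

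For fixed $m$, the terms $\tilde a_{j,m}^t\xi_j^t$, ordered by $t$ and then by $j$, are martingale differences. Applying (9) and summing gives
$$\sum_m\mathbb E\Big\|\sum_j\tilde Z_{j,m}\Big\|^p\le4\sigma^pv,\qquad\sum_{j,m}\mathbb E\|\tilde Z_{j,m}\|^p\le4\sigma^pv .$$
The first claim follows on dividing the first bound by $SM^p$. For the second, apply (10) to each $j$ and divide by $SM$. ∎

**Lemma 3** *(Aggregation error). On $\mathcal G$, for each $k\in\mathcal K$ we have $c^k=\alpha_k\nabla F(x_k)+e_k$, where $\alpha_k\in[1/2,1]$ and*
$$\|e_k\|\le L\eta(2+3h^k)+\sigma_g\sqrt\theta+\|\bar Z_k\|+5(h^k)^{1/q}Y_k.\tag{14}$$

**Proof.** Let $O$ be the set of omitted sub-centers, and put $\alpha_k=1-|O|/M$. Then
$$\frac1M\sum_{j\notin O}\nabla F_j(x_k)=\alpha_k\nabla F(x_k)-\frac1M\sum_{j\in O}\big(\nabla F_j(x_k)-\nabla F(x_k)\big).$$
By Lemma 1(c), $\alpha_k\ge1/2$. By Cauchy–Schwarz, the last term has norm at most $\sigma_g\sqrt\theta$.

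Fix $j\notin O$ and write $h=h_j^k$. The block in (2) starts at a window $m_0\ge m_j^k-2b+2$. Since $b\le h+1<2b$, the number of windows from $m_0$ to $k-2$ is at most
$$h+2b-1\le\min\{4b,\,3h+1\}.\tag{15}$$
The cache $c_j^k$ is a convex combination of reports computed at points among $x_{m_0},\dots,x_k$. These points lie within $\eta(3h+2)$ of $x_k$. So the noiseless part of $c_j^k$ is within $L\eta(3h+2)$ of $\nabla F_j(x_k)$. Averaging over $j$ gives the first term of (14).

It remains to bound the noise of $c_j^k$.

- If $h_j^k=0$, the noise equals $Z_{j,k-2}$.
- If $h_j^k\ge1$ and $j\notin O$, it is an average of $b$ window noises. By (15), its norm is at most $4Z_{j,k-2}^*$.
- If $j\in O$, it is zero, and $h_j^k\ge1$.

Since $\|Z_{j,k-2}\|\le Z^*_{j,k-2}$, the noise of $c^k$ differs from $\bar Z_k$ by at most
$$\frac5M\sum_{j:\,h_j^k\ge1}Z_{j,k-2}^*\le5(h^k)^{1/q}Y_k .$$
The last step is Hölder's inequality, as the sum has at most $Mh^k$ terms. ∎

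**Proof of Theorem 1.** Work on $\mathcal G$ and put
$$\Xi=L\eta(2+3\bar h)+\sigma_g\sqrt\theta+\mathcal Z+5\bar h^{1/q}\mathcal Y.$$
By (14) and Hölder's inequality, $\operatorname{avg}\|e_k\|\le\Xi$.

If $c^k\ne0$, Lemma 3 gives
$$\Big\langle\nabla F(x_k),\frac{c^k}{\|c^k\|}\Big\rangle\ge\frac{\|c^k\|-\|e_k\|}{\alpha_k}\ge\|c^k\|-2\|e_k\|.$$
By smoothness,
$$F(x_{k+1})\le F(x_k)-\eta\|c^k\|+2\eta\|e_k\|+L\eta^2/2 .$$
This also holds if $c^k=0$. Sum over $\mathcal K$, and use $x_{S+1}=w^0$ and $\Delta/(\eta S)=L\eta$. We obtain
$$\operatorname{avg}\|c^k\|\le\tfrac32L\eta+2\Xi.\tag{16}$$

By Markov's inequality, $|\mathcal K'|\ge S/2$. Let $\mathbb E_{\hat k}$ denote expectation over the output index alone. On $\mathcal K'$ we have $h^k\le4\bar h$. Minkowski's inequality and (14) give
$$(\mathbb E_{\hat k}\|e_{\hat k}\|^p)^{1/p}\le L\eta(2+12\bar h)+\sigma_g\sqrt\theta+2^{1/p}\mathcal Z+5(4\bar h)^{1/q}2^{1/p}\mathcal Y\le4\Xi.$$
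Lemma 3 also gives $\|\nabla F(x_k)\|\le2\|c^k\|+2\|e_k\|$. Together with the definition of $\mathcal K'$ and (16), this yields
$$(\mathbb E_{\hat k}\|\nabla F(\hat w)\|^p)^{1/p}\le8\operatorname{avg}\|c^k\|+8\Xi\le12L\eta+24\Xi.\tag{17}$$

Multiply by $\mathbf 1_{\mathcal G}$ and take $L^p$ norms. Use $L\eta\le2\sqrt{L\Delta W/T}$, Lemma 1(b) and Lemma 2. The four terms of (5) appear with coefficients at most $3576$, $768$, $3840$ and $24$. ∎

**Proof of Corollary 1.** Take $C_p=32C^2\kappa$ with $\kappa\ge8$. Then
$$\kappa(\bar\Gamma+B\bar\Gamma/M+\Gamma_s)\le W\le T/1024 ,$$
so Theorem 1 applies. We bound its four terms, including the factor $C$, using $\sigma=\epsilon B^{1/q}$.

- The first is at most $\epsilon/4$.
- The second is at most $C\epsilon\kappa^{-1/q}$.
- Since $W/8\ge\Gamma_s$, we have $B\bar\Gamma\phi(W/8)\le\Gamma_s^2$. The third is at most $Cq\epsilon\kappa^{-2/q}$.
- Since $T/16\ge\Gamma_g$, we have $n_g\phi(T/16)\le\Gamma_g\le T/C_p$. If $n_g=M$, then $\theta=0$. Otherwise $C\sigma_g\sqrt\theta\le C\epsilon\sqrt{512/C_p}=4\epsilon/\sqrt\kappa$.

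For $\kappa$ large enough in terms of $p$, each term is at most $\epsilon/4$. ∎

**Proof of Proposition 1.** The schedule is deterministic, and we may assume that it satisfies (3). Let $\mathcal N_k$ be the noise of $c^k$. All its weights are deterministic. For a sub-center with zero lag they are $a^t_{j,k-2}$, and for any other sub-center they sum to at most one. By (9),
$$\mathbb E\|\mathcal N_k\|^p\le\frac{4\sigma^p}{M^p}\Big(\sum_{j,t}(a_{j,k-2}^t)^p+Mh^k\Big).$$
Lemma 1 and $\beta\le1$ give $\mathbb E\operatorname{avg}\|\mathcal N_k\|^p\le128\sigma^p(\beta/M)^{p-1}$.

Replace the last two terms of (14) by $\|\mathcal N_k\|$, and those of $\Xi$ by $(\operatorname{avg}\|\mathcal N_k\|^p)^{1/p}$. Then (17) holds as before, and $24\cdot128\le C$. ∎

### C. Proof of Theorem 2

We construct a function whose coordinates must be discovered one at a time, each through a rare sample. The arrival rule delays the jobs that contain such samples. Throughout, $w^0=0$.

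#### C.1. The hard function

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let $\chi(x)=\pi+2\arctan x$. For $y\in\mathbb R^D$, with $y_0=1$, and $1\le l\le D$, define
$$\lambda_l=\psi(-y_{l-1})\chi(-y_l)-\psi(y_{l-1})\chi(y_l),\qquad Q_l=\sum_{n\ge l}\psi(2|y_n|)^2,\qquad\mu_l=(1-\psi(Q_l))\lambda_l .$$
For $\gamma\in\mathbb R^D$, let
$$\Psi_\gamma=\sum_l\lambda_l+\sum_l(\gamma_l-1)\mu_l .$$

Each $\lambda_l$ involves two adjacent coordinates and has bounded first and second derivatives. Hence $\Psi_{\mathbf 1}$ has Hessian bounded by an absolute constant, and $\|\nabla\Psi_{\mathbf 1}\|\le C'\sqrt D$ for an absolute $C'\ge1$.

Let $r=20C'\sqrt D$, and let $U\in\mathbb R^{d\times D}$ have orthonormal columns $U_1,\dots,U_D$. For $v\in\mathbb R^d$, put
$$\vartheta=(1+\|v\|^2/r^2)^{-1/2},\qquad P(v)=\vartheta v,\qquad\hat\Psi_\gamma(v)=\Psi_\gamma(U^\top P(v))+\|v\|^2/10 .$$

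**Lemma 4.** *There is an absolute constant $C_1$ such that:*

*(a) $\|\nabla\hat\Psi_\gamma-\nabla\hat\Psi_{\gamma'}\|\le C_1\|\gamma-\gamma'\|_\infty$ everywhere, and $\hat\Psi_\gamma$ is $C_1$-smooth if $\|\gamma\|_\infty\le7$.*

*(b) $\hat\Psi_{\mathbf 1}(0)-\inf\hat\Psi_{\mathbf 1}\le2\pi D$, and $\|\nabla\hat\Psi_{\mathbf 1}(v)\|\ge1/2$ whenever $|\langle U_D,P(v)\rangle|<1$.*

*(c) If $0\le l<D$ and $\gamma_{l+1}=0$, then $\Psi_\gamma(y)=\Psi_\gamma(y_1,\dots,y_l,0,\dots,0)$ on the open set where $|y_n|<1/4$ for all $n>l$.*

**Proof.** (a) The function $\mu_l$ vanishes with all its derivatives unless $|y_{l-1}|>1/2$ and $Q_l<1$. The second condition forces $|y_n|<1/2$ for all $n\ge l$. So at each $y$, at most one index $l$ contributes.

Where $Q_l<1$, we have $\|\nabla Q_l\|\le4\|\psi'\|_\infty$, and $\nabla^2Q_l$ is diagonal and bounded. Thus $\sum_l\gamma_l\mu_l$ has gradient and Hessian of norm $\mathcal O(\|\gamma\|_\infty)$, uniformly in $D$.

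Differentiating $P$ gives the Jacobian $P'=\vartheta(I-PP^\top/r^2)$ and the bounds
$$\|P\|\le r,\qquad\|P'\|\le1,\qquad\|P''\|\le6/r .$$
Since $\|\nabla\Psi_\gamma\|=\mathcal O(r)$ when $\|\gamma\|_\infty\le7$, the chain rule proves (a).

(b) The first claim holds because $\hat\Psi_{\mathbf 1}(0)\le0$ and $\lambda_l\ge-2\pi$. For the second, write $y=U^\top P(v)$, so that
$$\nabla\hat\Psi_{\mathbf 1}(v)=\vartheta(I-PP^\top/r^2)\,U\nabla\Psi_{\mathbf 1}(y)+v/5 .$$
If $\|v\|\ge r/2$, its norm is at least $r/10-C'\sqrt D\ge1$.

Otherwise $\vartheta\ge2/\sqrt5$. Let $l$ be the first index with $|y_l|<1$, so that $|y_{l-1}|\ge1$. All partial derivatives of all $\lambda_n$ are nonpositive, and $\partial_l\lambda_l=-\chi'(y_l)\le-1$. Therefore
$$\langle U_l,\nabla\hat\Psi_{\mathbf 1}(v)\rangle\le-\vartheta+\frac{C'\sqrt D}r+\frac1{5\vartheta}\le-\frac2{\sqrt5}+\frac1{20}+\frac{\sqrt5}{10}<-\frac12 .$$

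(c) On this set, $\lambda_n=\mu_n=0$ for $n\ge l+2$. Also $\mu_{l+1}=\lambda_{l+1}$, so the terms of index $l+1$ sum to $\gamma_{l+1}\lambda_{l+1}=0$. The remaining terms depend only on $y_1,\dots,y_l$. ∎

#### C.2. The losses

Choose disjoint groups $\mathcal A_0,\mathcal A_1$ of $M_0=\lfloor M/4\rfloor$ sub-centers each, and call the other sub-centers *fillers*. Note that $M/M_0\le7$. Set
$$\rho=\frac{6C_1\epsilon}L,\qquad A=6\epsilon\rho,\qquad D=\Big\lfloor\frac\Delta{2\pi A}\Big\rfloor,\qquad\nu=\min\Big\{1,\Big(\frac{84C_1\epsilon}{\sigma_s}\Big)^q\Big\}.$$
For $C_0$ large, $D\ge2$ and $D-1$ is at least an absolute constant times $L\Delta/\epsilon^2$.

Each sample $z$ is Bernoulli with mean $\nu$. Define
$$f_{j,i}(w;z)=A\,\hat\Psi_{\gamma(j,z)}(w/\rho),\qquad\gamma_l(j,z)=\frac M{M_0}\cdot\frac z\nu\cdot\mathbf 1\{j\in\mathcal A_{l\bmod2}\}.$$
Since $\hat\Psi_\gamma$ is affine in $\gamma$, the sample gradients are unbiased and $F(w)=A\hat\Psi_{\mathbf 1}(w/\rho)$. Lemma 4 gives Assumption 3. It also gives $\|\nabla F_j-\nabla F\|\le36C_1\epsilon\le\sigma_g$.

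The noise of a sample has norm at most $42C_1\epsilon|z/\nu-1|$. It is zero if $\nu=1$. Otherwise $\mathbb E|z/\nu-1|^p\le2\nu^{1-p}$ gives Assumption 4.

Call a job *rare* if its sub-center is not a filler and one of its samples equals $1$. This has probability at most $NR\nu\le C_2/B$, where $C_2=(84C_1)^q$.

#### C.3. The arrival rule

**Lemma 5.** *Suppose $\Gamma_j^t\le\bar\Gamma/2$ for all pairs $(j,t)$ except a fraction $\omega$, on which $\Gamma_j^t\le\tau$. If $\omega\tau\le\phi(\tau)/2$, then (3) holds.*

**Proof.** The left side of (3) is at most $(\bar\Gamma/2-u)_++\frac12\phi(\tau)\mathbf 1\{u<\tau\}$. For $u\le\bar\Gamma/2$, this is at most $\bar\Gamma-u\le\phi(u)$. For larger $u$, it is at most $\phi(u)$ by monotonicity. ∎

Let $\ell=\lfloor\bar\Gamma/2\rfloor$, so that $\ell\ge\bar\Gamma/4\ge M/K$. Assign each non-filler a residue modulo $\ell$, with at most $K$ sub-centers per residue. Its jobs are normally delivered at the next round with that residue.

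Fix a positive multiple $\tau$ of $\ell$, and put $J_0=MT\phi(\tau)/(2\tau^2)$. The first $\lfloor J_0\rfloor$ rare jobs, in order of starting, are *held* for $\tau-\ell$ extra rounds. Vacant buffer places go to the fillers in cyclic order.

There are $M-2M_0\ge K$ fillers, so $|H_t|=K$. Any $\ell$ consecutive rounds contain at least $K\ell-2M_0\ge M-2M_0$ vacant places. Hence fillers have staleness at most $\ell$. Held jobs cover at most $J_0\tau$ pairs $(j,t)$, so Lemma 5 shows that (3) holds surely. The rule reads only samples of jobs already started, so Assumption 1 holds.

We now assign *levels*, starting with server level $0$. Suppose a job starts when the server has level $l$. The job has level $l+1$ if $l<D$, the job is rare, and its sub-center lies in $\mathcal A_{(l+1)\bmod2}$. Otherwise it has level $l$. The server's level is the largest level among delivered jobs. Arrivals and levels depend only on the samples.

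**Lemma 6.** *Let $c=(48C_2)^{-1/2}$, and suppose*
$$T\le\max\Big\{(D-1)\ell,\ \frac{DB\bar\Gamma}{24C_2M},\ \frac{(D-1)c\,\Gamma_s}2\Big\}.\tag{18}$$
*Then, for some choice of $\tau$, the final server level is below $D$ with probability at least $3/4$.*

**Proof.** An increase from $l\ge1$ to $l+1$ requires a rare job that starts once level $l$ has been reached. Such a job lasts at least $\ell$ rounds, and exactly $\tau$ rounds if held. If $T\le(D-1)\ell$, level $D$ is therefore never reached.

Assume now that $T>(D-1)\ell$. Each non-filler starts at most $T/\ell+2\le3T/\ell$ jobs. So the number $J$ of rare jobs satisfies
$$\mathbb EJ\le\frac M2\cdot\frac{3T}\ell\cdot\frac{C_2}B\le\frac{6C_2MT}{B\bar\Gamma}.$$
Reaching level $D$ requires $J\ge D$. If $T$ is at most the second entry of (18), this has probability at most $1/4$.

In the remaining case, $T\le(D-1)c\Gamma_s/2$, so $c\Gamma_s>2\ell$. Choose $\tau=\ell\lfloor c\Gamma_s/\ell\rfloor$, which lies in $[c\Gamma_s/2,\,c\Gamma_s]$. By (6), $B\bar\Gamma\phi(\tau)\ge\Gamma_s^2$. Markov's inequality gives
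$$\Pr(J>J_0)\le\frac{12C_2\tau^2}{B\bar\Gamma\phi(\tau)}\le12C_2c^2=\frac14 .$$
If $J\le J_0$, every rare job is held. Reaching level $D$ then takes more than $(D-1)\tau\ge T$ rounds. ∎

#### C.4. Arbitrary randomized algorithms

Assume (18). Draw $U$ uniformly, independently of the samples and of the algorithm's random seed.

Consider an auxiliary run in which a job of level $l$ receives values and gradients of modified losses, where $\Psi_\gamma(y)$ is replaced by $\Psi_\gamma(y_1,\dots,y_l,0,\dots,0)$. Condition on the samples and the seed. In this run, every point queried by a job of level $l$ is a function of $U_1,\dots,U_l$. The same holds for the output, with $l$ the final server level.

For such a point $w$ and $n>l$, the column $U_n$ is conditionally uniform on the unit sphere of a subspace of dimension at least $d-D$. Chebyshev's inequality gives
$$\Pr\big(|\langle U_n,P(w/\rho)\rangle|\ge1/4\big)\le\frac{16r^2}{d-D}.$$
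There are at most $M(T+1)n_{\rm ev}+1$ such points. For $d$ large enough, with probability at least $3/4$ none of these events occurs.

In a job of level $l<D$, every sample has $\gamma_{l+1}(j,z)=0$. Indeed, if the job's level exceeds its starting level, its group has the wrong parity for $l+1$. Otherwise the job is either not rare or of the wrong parity.

By Lemma 4(c), on the event above every auxiliary answer equals the true answer. By induction over the queries, the true run coincides with the auxiliary run.

Combining this with Lemma 6, with probability at least $1/2$ the output satisfies $|\langle U_D,P(\hat w/\rho)\rangle|<1/4$. Lemma 4(b) then gives $\|\nabla F(\hat w)\|\ge3\epsilon$. Hence some fixed $U$ has $\mathbb E\|\nabla F(\hat w)\|\ge3\epsilon/2$.

#### C.5. The start-up term

Suppose $T\le\Gamma_g/10$. Let $M_1=\max\{1,\lceil4M\epsilon^2/\sigma_g^2\rceil\}$ and $\omega=M_1/M$. For $C_0\ge4$, we have $M_1\le M/2$ and $\omega\le5/n_g$.

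Keep $M_1$ sub-centers silent through round $T$. Let the others fill the buffer cyclically, so their staleness is at most $\ell$. By (6),
$$\omega T\le\frac{\Gamma_g}{2n_g}=\frac{\phi(\Gamma_g)}2\le\frac{\phi(T)}2 .$$
Lemma 5 with $\tau=T$ gives (3).

Give every client the noiseless loss $\frac L2\|w\|^2$. At the silent sub-centers, add $\pm2\epsilon w_1/\omega$ with a common sign. The global objectives are
$$F_\pm(w)=\tfrac L2\|w\|^2\pm2\epsilon w_1 .$$
The initial gap is $2\epsilon^2/L\le\Delta$, and the left side of Assumption 5 is at most $4\epsilon^2/\omega\le\sigma_g^2$.

The output has the same distribution under both signs, while $\|\nabla F_+(w)\|+\|\nabla F_-(w)\|\ge4\epsilon$ for every $w$. So one of the signs gives $\mathbb E\|\nabla F(\hat w)\|\ge2\epsilon$.

Finally, if $T\le c_p\mathcal T$, then $T$ is at most $4c_p$ times one of the four terms of (7). For $c_p$ small enough, either (18) holds or $T\le\Gamma_g/10$. This proves Theorem 2. ∎
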